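# Depth-free stability of nonlinear Weisfeiler–Lehman schemes: lazy averaging with nonexpansive Euclidean updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks that alternate the normalized Weisfeiler–Lehman average on an undirected weighted graph with nonlinear updates. Each update is shared by all nodes and is 1-Lipschitz in the Euclidean norm. Suppose that the inputs lie in the unit ball, that each node gives weight at least $\alpha$ to itself, and that the total weight is at most $N$ times the smallest positive weight. We prove that changing all weights by factors between $e^{-\varepsilon}$ and $e^{\varepsilon}$ moves the output at every node by $O(\alpha^{-1/2}(\log N)^{3/2}\varepsilon)$, for every depth and width. Layer-by-layer estimates grow linearly with depth. The power of $\alpha$ is optimal, a factor $\sqrt{\log N}$ is necessary, and the result fails for $\ell_1$-Lipschitz updates. If weighted degrees are preserved and $\alpha$ is fixed, we obtain the optimal order $\sqrt{\log N}\,\varepsilon$. Depth-free bounds follow for nonlinear PWLR barcodes and for bias-free ReLU graph convolutional networks with weight matrices of norm at most one. The main tool is a weak-type maximal regularity inequality for nonlinear vector-valued diffusions.

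## 1 Introduction

Many graph representations repeatedly average node features over neighborhoods and transform the result. Examples include graph convolutional networks (GCN) [13] and the Persistent Weisfeiler–Lehman Random walk scheme (PWLR) of Park, Choi, Joe, Choi and Woo [20]. On a path or a mesh, averaging needs polynomially many steps to carry information across the graph. An error in the edge weights enters at every one of these steps. We ask how far such errors can accumulate.

**[Related Works]** Gama, Bruna and Ribeiro [10] proved stability of graph neural networks with a constant that grows linearly with depth. Velasco et al. [23] obtain linear growth for nonexpansive networks built from several operators. Other work treats edge rewiring [12], or proves Lipschitz bounds in transport and cut metrics [7, 15]. These results allow perturbations or architectures that we do not treat, but their estimates propagate the error one layer at a time.

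For Markov chains, Schweitzer [22] bounds the change of the stationary distribution through the fundamental matrix. O'Cinneide [19] bounds it by the number of states times the relative error in the transition probabilities. Park et al. [20] use Schweitzer's theory and geometric ergodicity to state a stability bound for the linear PWLR scheme. That bound has graph-dependent constants and additive terms that decay only as the walk mixes. For linear diffusions, perturbation bounds based on entropy appear in [2]. The sensitivity of random walks on reweighted trees is exploited in [1, 9, 11, 18].

**[Motivation]** Park et al. motivate their linear scheme by the lack of stability guarantees for neural networks. With nonexpansive updates, the layer-by-layer argument gives an error of order $K\varepsilon$ at depth $K$. Over-smoothing [4] stops this growth only after the relaxation time, which is of order $n^2$ on a path with $n$ nodes. We show that the error is in fact polylogarithmic at all depths, even when the updates are nonsmooth and differ between layers.

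**[Contributions]** Under the hypotheses of Section 2, we prove the following.

- A **depth-free and width-free** bound on the error at every node (Theorem 2.3). For fixed degrees and fixed self-weight, its order in the graph size is determined exactly (Theorem 2.4).
- A **weak-type maximal regularity** inequality for nonlinear diffusions on finite undirected graphs (Theorem 2.5).
- **Stability of nonlinear PWLR barcodes** for all iteration numbers (Corollary 2.6).
- **Lower bounds** showing that graph size, self-weight and Euclidean geometry all matter (Proposition 3.1).

## 2 Nonlinear PWLR Graph Representation

Throughout, $|\cdot|$ is a Euclidean or Hilbert norm, and $C,c>0$ are absolute constants.

**[Algorithm]** A *conductance* on a set $V$ of $n$ nodes is a symmetric function $w:V\times V\to[0,\infty)$ with $m(x):=\sum_y w(x,y)>0$ for all $x$. Let $w_{\min}$ be its smallest positive value, and put

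$$M(x,y):=\frac{w(x,y)}{m(x)},\qquad \mathrm{vol}:=\sum_x m(x),\qquad N(w):=\frac{\mathrm{vol}}{w_{\min}},\qquad \Lambda_0:=\log\frac{\mathrm{vol}}{\min_x m(x)}.$$

Note that $\Lambda_0\le\log N(w)$. We call $w$ *$\alpha$-lazy* if $M(x,x)\ge\alpha>0$ for all $x$.

A graph with weighted adjacency matrix $A$ and degree matrix $D$ gives the conductance $w=A+I$. Then $M=(D+I)^{-1}(A+I)$ is the operator of [20]. If the weighted degrees are at most $\Delta$, then $w$ is $\frac1{1+\Delta}$-lazy.

**Definition 2.1 (Nonlinear normalized WL procedure).** Given features $X_0:V\to\mathbb R^{l_0}$ and updates $\Phi_k:\mathbb R^{l_k}\to\mathbb R^{l_{k+1}}$, set

$$X_{k+1}(x):=\Phi_k\big(MX_k(x)\big).\tag{1}$$

Identity updates give the linear procedure of [20].

**Definition 2.2.** A conductance $w'$ is an *$\varepsilon$-perturbation* of $w$ if $e^{-\varepsilon}w\le w'\le e^{\varepsilon}w$ entrywise. We write $X_k'$ for the features computed from $w'$ with the same input and updates.

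Small additive errors cannot give a depth-free bound. Joining two isolated nodes by an arbitrarily light edge eventually equalizes their features.

**[Normalized WL procedure]** Our main result is the following. It is proved in Appendix C.3.

**Theorem 2.3 (Stability at every depth).** *Let $w'$ be an $\varepsilon$-perturbation of $w$. Suppose both are $\alpha$-lazy and $N(w),N(w')\le N$, where $N\ge2$. Suppose $X_0$ takes values in a ball of radius $r$, and each $\Phi_k$ is $\ell_k$-Lipschitz in the Euclidean norms. Then for every $K$,*

$$\max_x|X_K(x)-X_K'(x)|\le C\,\alpha^{-1/2}(\log N)^{3/2}\,\varepsilon\,r\prod_{k<K}\ell_k .$$

The product of the $\ell_k$ is forced by scaling, and no other factor depends on $K$. For an unweighted graph of bounded degree, with $r,\ell_k\le1$, the bound is $O(\varepsilon\log^{3/2}n)$.

**Theorem 2.4 (Fixed degrees).** *If in addition $m'=m$, then*

$$\max_x|X_K(x)-X_K'(x)|\le 4\alpha^{-1}\big(1+\sqrt{\Lambda_0}\big)\,\varepsilon\,r\prod_{k<K}\ell_k .$$

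**[Maximal Regularity]** The derivative of an output with respect to the weights is a sum over layers and edges, in which the two orientations of an edge nearly cancel. With fixed degrees, what remains is a product of two gradients. Variance controls one of them and entropy controls the other.

When degrees change, the Laplacian of the features also remains, summed in absolute value along a random walk. Spectral calculus does not apply to it, because every update can create new high frequencies. The next theorem handles this term. For a function $F=F_k(x,y)$, write

$$[\![F]\!]:=\sum_{k=0}^{K-1}\sum_{x,y}w(x,y)F_k(x,y).\tag{2}$$

If $F$ does not depend on $y$, this equals $\sum_k\sum_x m(x)F_k(x)$.

**Theorem 2.5 (Weak-type inequality).** *Suppose all eigenvalues of $M$ are at least $2\alpha-1$, where $0<\alpha\le1$. Let $\Psi_k$ be 1-Lipschitz self-maps of a real Hilbert space $\mathcal K$. Let $W_k,U_k,g_k:V\to\mathcal K$ satisfy $W_0=0$ and*

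$$U_k=MW_k+g_k,\qquad W_{k+1}(x)=\Psi_k(U_k(x))\qquad(0\le k<K).\tag{3}$$

*Put $v_k:=U_k-W_k$ and $S_k(x,y):=v_k(x)+v_k(y)$. Then for every $t>0$,*

$$[\![\mathbf 1_{|v|>t}]\!]\le\frac{3\,[\![\,|g|\,]\!]}{\alpha t},\qquad [\![\mathbf 1_{|S|>t}]\!]\le\frac{8\,[\![\,|g|\,]\!]}{\sqrt\alpha\,t}.$$

Since $v_k=g_k-(I-M)W_k$, this bounds the Laplacian of the solution in terms of the source. Classical relatives are the scalar $L^1$ theory of Brezis and Strauss [3] and the linear $L^p$ theorem of Lamberton [14].

The proof, in Appendix C.1, follows the Calderón–Zygmund scheme [5]. In place of cubes it uses a mass-capping rule modelled on the divisible sandpile [16]. We recall related obstacle decompositions being used for linear operators such as Riesz transforms, and claim no priority for the linear case. To localize the inequality along a random walk, we lift the features to a cone over Schoenberg's Gaussian embedding [21]. The same cone metric occurs in [17].

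**[Random Walks and Persistent Homology]** After $k_1$ layers of (1), we apply $k_2$ random walk steps as in [20]:

$$Z:=(M^T)^{k_2}X_{k_1},\qquad h_E(x,y):=|Z(x)-Z(y)|.$$

Insert the edges in increasing order of $h_E$. The vector $\varphi_{H_0}^{[k_1,k_2]}$ lists, in order, the heights at which components merge. The vector $\varphi_{H_1}^{[k_1,k_2]}$ lists those at which cycles appear.

**[Representation Stability]** The following consequence is proved in Appendix C.4.

**Corollary 2.6.** *Let $G,G'$ be undirected graphs with $e^{-\varepsilon}A\le A'\le e^{\varepsilon}A$ and weighted degrees at most $\Delta$. Suppose $N(A+I),N(A'+I)\le N$, where $N\ge2$, and $|X_0|\le1$.*

*(a) If every update is 1-Lipschitz and fixes the origin, then for all $k_1,k_2$ and $i=0,1$,*

$$\big\|\varphi_{H_i}^{[k_1,k_2]}(G)-\varphi_{H_i}^{[k_1,k_2]}(G')\big\|_\infty\le C(1+\Delta)^{3/2}(\log N)^{3/2}\varepsilon .$$

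*(b) Consider the GCN with input $\hat X_0=X_0$ and layers*

$$\hat X_{k+1}=\mathrm{ReLU}\big((D+I)^{-1/2}(A+I)(D+I)^{-1/2}\hat X_k\Theta_k\big).$$

*If each $\Theta_k$ has spectral norm at most 1, then its outputs on $G$ and $G'$ differ by at most $C(1+\Delta)(\log N)^{3/2}\varepsilon$, at every node and every depth.*

## 3 Examples

We say that a network on a graph has *sensitivity at least $s$* if, for every sufficiently small $\varepsilon>0$, some $\varepsilon$-perturbation of $A+I$ moves some node output by at least $s\varepsilon$. All inputs below have norm at most 1. The constructions are given in Appendix C.5.

**Proposition 3.1.**

*(a) On a complete binary tree with $n\ge3$ nodes, a network of width one with identity updates has sensitivity at least $c\sqrt{\log n}$. The perturbation can be chosen to preserve the loop weights, or to preserve $m$.*

*(b) Let $n$ be large and even. On the $n$-cycle with equal edge weights and weighted degree $\Delta=n^2$, a network of width one with 1-Lipschitz updates has sensitivity at least $c\sqrt\Delta$.*

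*(c) Let $n$ be large and even. On the unweighted $n$-cycle, a network of width two whose updates are 1-Lipschitz in the $\ell_1$ norm has sensitivity at least $cn$.*

*In (b) and (c), the perturbation preserves both the loop weights and $m$.*

**[Results and Highlights]**

∘ **Graph size.** For bounded degree, part (a) matches Theorem 2.4. It matches Theorem 2.3 up to one factor of $\log n$.

∘ **Self-weight.** In part (b), $\alpha=1/(1+\Delta)$ and $\log N=O(\log\Delta)$. So the exponent $1/2$ of $1/\alpha$ in Theorem 2.3 cannot be lowered.

∘ **Euclidean geometry.** In part (c), Euclidean updates would have sensitivity $O(\sqrt{\log n})$. No argument that applies equally to all feature norms can therefore prove our theorems.

## 4 Conclusion

For lazy averaging on undirected graphs with nonexpansive Euclidean updates, relative errors in the weights are amplified by at most a polylogarithm of $N$, at any depth. When degrees change, we have not determined the exact power of $\log N$, which lies between $1/2$ and $3/2$. Our results do not cover directed graphs, edge insertions or deletions, attention, updates that take the node's previous state as a separate argument, or the reduced PWLR-OPT vectors.

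# Appendix

- Appendix A lists notation.
- Appendix B collects standard facts on reversible chains, Lipschitz extension and Gaussian features.
- Appendix C contains the proofs.

## A Notations

Here $F,F'$ are functions from $V$ to a Hilbert space, whose inner product is written with a dot.

| Notation | Meaning |
|---|---|
| $\langle F,F'\rangle$ | $\sum_x m(x)\,F(x)\cdot F'(x)$ |
| $\lVert F\rVert_1$ | $\sum_x m(x)\lvert F(x)\rvert$ |
| $\mathcal E(F)$ | $\frac12\sum_{x,y}w(x,y)\lvert F(x)-F(y)\rvert^2=\langle F,(I-M)F\rangle$ |
| $\mathrm{Var}_x(F)$ | $\sum_yM(x,y)\lvert F(y)-MF(x)\rvert^2=M\lvert F\rvert^2(x)-\lvert MF(x)\rvert^2$ |
| $[\![\,\cdot\,]\!]$ | The sum (2) over layers and ordered pairs |
| $\Lambda$ | $1+\log\big((K+1)N(w)\big)$, which is at least $1+\log(K+1)+\Lambda_0$ |

## B Mathematical Background

### B.1 Markov chains

The operator $M$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and preserves $m$-weighted sums. Applying one 1-Lipschitz map at all nodes does not increase $\mathcal E$.

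Suppose $w$ is $\alpha$-lazy. Then $M$ is $\alpha I$ plus $1-\alpha$ times a stochastic matrix, so its eigenvalues are at least $2\alpha-1$. Put $\Gamma:=\sum_yM(x,y)|F(y)-F(x)|^2$. Cauchy–Schwarz over $y\ne x$ gives $|MF(x)-F(x)|^2\le(1-\alpha)\Gamma$. Since $\mathrm{Var}_x(F)=\Gamma-|MF(x)-F(x)|^2$, we obtain

$$\sum_yM(x,y)|F(y)-F(x)|^2\le\alpha^{-1}\,\mathrm{Var}_x(F).\tag{4}$$

If also $N(w)\le N$, then every eigenvalue $\lambda\ne1$ satisfies

$$|\lambda|\le1-N^{-2}.\tag{5}$$

Indeed, all loops are positive, so $M(x,x)\ge1/N$ and $\lambda\ge2/N-1$. For the upper bound, take an eigenfunction $F$ with $\max|F|=1$. It has mean zero on each component, so it changes by at least 1 along some simple path. Thus $\mathcal E(F)\ge w_{\min}/n$, while $\langle F,F\rangle\le\mathrm{vol}$. As $n\le N$, this gives $1-\lambda\ge N^{-2}$.

### B.2 Lipschitz extension

We use two classical theorems [8].

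- **Kirszbraun.** A 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space.
- **McShane.** A real-valued 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space.

### B.3 Gaussian features

Fix $\kappa>0$ and a standard Gaussian vector $\omega\in\mathbb R^l$. Let $\mathcal K$ be the space of square-integrable complex functions of $\omega$, viewed as a real Hilbert space. Put $\sigma(z):=e^{i\kappa\,\omega\cdot z}\in\mathcal K$. For $s,t\ge0$,

$$|s\sigma(z)-t\sigma(z')|^2=s^2+t^2-2st\,e^{-\kappa^2|z-z'|^2/2}.\tag{6}$$

Taylor's formula and $\mathbb E(\omega\cdot h)^4=3|h|^4$ give

$$|\sigma(z+h)-\sigma(z)|\le\min\{2,\kappa|h|\},\qquad|\sigma(z+h)-\sigma(z)-i\kappa(\omega\cdot h)\sigma(z)|\le\kappa^2|h|^2.\tag{7}$$

Define the real-linear map $T_z:\mathcal K\to\mathbb R^l$ by $T_zF:=\kappa^{-1}\mathbb E\big[\omega\,\mathrm{Im}(\overline{\sigma(z)}F)\big]$. Testing against unit vectors shows that $\|T_z\|\le1/\kappa$. Gaussian integration by parts gives

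$$T_z\sigma(z+h)=\eta(h):=h\,e^{-\kappa^2|h|^2/2}.$$

With $s=\kappa|h|$, the derivative of $\eta$ at $h$ differs from the identity by at most $1-e^{-s^2/2}+s^2e^{-s^2/2}\le2s$ in operator norm. Hence

$$|\eta(h)|\le\min\{|h|,1/\kappa\},\qquad|\eta(h)-\eta(h')-(h-h')|\le2\kappa\max\{|h|,|h'|\}\,|h-h'|.\tag{8}$$

## C Proofs

### C.1 Proof of Theorem 2.5

**The quadratic estimate.** We have $U_k=W_k+v_k$ and $(I-M)W_k=g_k-v_k$. Therefore

$$\mathcal E(W_{k+1})\le\mathcal E(U_k)=\mathcal E(W_k)+2\langle g_k,v_k\rangle-\langle v_k,(I+M)v_k\rangle .$$

Sum over $k$, and use $W_0=0$ and the eigenvalue assumption:

$$2\alpha[\![\,|v|^2]\!]\le\sum_k\langle v_k,(I+M)v_k\rangle=\tfrac12[\![\,|S|^2]\!]\le2[\![\,|g|^2]\!]^{1/2}[\![\,|v|^2]\!]^{1/2}.$$

It follows that

$$[\![\,|v|^2]\!]\le\alpha^{-2}[\![\,|g|^2]\!],\qquad[\![\,|S|^2]\!]\le4\alpha^{-1}[\![\,|g|^2]\!].\tag{9}$$

**A second solution with bounded source.** Fix $f>0$ and put $B:=[\![\,|g|\,]\!]$. We construct a solution of (3) that follows $W$ as closely as a source of size $f$ allows.

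Start from $\tilde W_0=0$. Given $\tilde W_k$, put $z_k:=U_k-M\tilde W_k$. Let $\tilde g_k(x)$ be the radial projection of $z_k(x)$ onto the ball of radius $f$ about the origin. Set

$$\tilde U_k:=M\tilde W_k+\tilde g_k,\qquad\tilde W_{k+1}:=\Psi_k(\tilde U_k).$$

Since $z_k=M(W_k-\tilde W_k)+g_k$, at every node we have

$$|W_{k+1}-\tilde W_{k+1}|\le|z_k-\tilde g_k|=|z_k|-|\tilde g_k|\le M|W_k-\tilde W_k|+|g_k|-|\tilde g_k|.$$

Sum against $m$ and over $k$. The terms in $W-\tilde W$ telescope, which gives $[\![\,|\tilde g|\,]\!]\le B$.

Let $\Omega_k:=\{x:|z_k(x)|>f\}$ and $\Omega_{-1}:=\emptyset$. We have $|\tilde g_k|\le f$ everywhere, with equality on $\Omega_k$. Thus

$$[\![\,|\tilde g|^2]\!]\le fB,\qquad\sum_km(\Omega_k)\le B/f.$$

**Comparison.** Outside $\Omega_k$ we have $\tilde U_k=U_k$, and hence $\tilde W_{k+1}=W_{k+1}$. So $\tilde v_k:=\tilde U_k-\tilde W_k$ equals $v_k$ outside $\Omega_k\cup\Omega_{k-1}$. Likewise $\tilde S_k(x,y)=S_k(x,y)$ unless $x$ or $y$ lies in that set. Apply (9) to the second solution and use Chebyshev's inequality:

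$$[\![\mathbf 1_{|v|>t}]\!]\le\frac{2B}f+\frac{fB}{\alpha^2t^2},\qquad[\![\mathbf 1_{|S|>t}]\!]\le\frac{4B}f+\frac{4fB}{\alpha t^2}.$$

Take $f=\alpha t$ in the first bound and $f=\sqrt\alpha\,t$ in the second. ∎

**Corollary C.1.** *In Theorem 2.5, allow any $W_0$, and put $B:=\|W_0\|_1+[\![\,|g|\,]\!]$. Then*

$$[\![\,|v|\,]\!]\le3\alpha^{-1}B\big(1+\log(K+1)+\Lambda_0\big),\qquad[\![\,|S|\,]\!]\le8\alpha^{-1/2}B\Lambda .$$

*Proof.* Prepend one step with zero initial state, source $W_0$ and identity update. Theorem 2.5 applies to the resulting $K+1$ steps.

Let $\mu$ be a measure on a finite set, with total mass $T$ and with every positive point mass at least $T_0$. Suppose $\mu(|F|>t)\le b/t$ for all $t>0$. Then $\mu(|F|>t)=0$ for $t>b/T_0$, so

$$\int|F|\,d\mu\le\int_0^{b/T_0}\min\{T,b/t\}\,dt=b\big(1+\log(T/T_0)\big).$$

Use this with $T=(K+1)\mathrm{vol}$. Take $T_0=\min m$ for $v$, and $T_0=w_{\min}$ for $S$. ∎

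### C.2 Estimates along the random walk

In this subsection $w$ is $\alpha$-lazy and $|X_0|\le1$. All updates are 1-Lipschitz self-maps of $\mathbb R^l$ that fix the origin. In particular $|X_k|\le1$ for all $k$.

Fix $K\ge1$ and $x_0\in V$, and define

$$\rho_k(x):=M^{K-k}(x_0,x)/m(x)\qquad(0\le k\le K).$$

Then $\|\rho_k\|_1=1$, and the symmetry of $w$ gives $\rho_k=M\rho_{k+1}$. For a triple $(k,x,y)$ we abbreviate

$$\rho:=\rho_{k+1}(x),\qquad\bar\rho:=\rho_k(y),\qquad\delta:=X_k(y)-MX_k(x),\qquad\nabla X:=X_k(y)-X_k(x).$$

A star exchanges $x$ and $y$, so $\rho^*=\rho_{k+1}(y)$ and $\delta^*=X_k(x)-MX_k(y)$. This exchange leaves $[\![\,\cdot\,]\!]$ unchanged.

**Lemma C.2.**

*(a) $[\![\rho|\delta|^2]\!]\le1$ and $[\![\rho|\nabla X|^2]\!]\le1/\alpha$.*

*(b) $[\![(\sqrt\rho-\sqrt{\bar\rho})^2]\!]\le\Lambda_0$ and $[\![(\sqrt\rho-\sqrt{\rho^*})^2]\!]\le\Lambda_0/\alpha$.*

*(c) If $0\le F\le b$, then $[\![\,|\rho-\bar\rho|F]\!]\le b\Lambda_0+2\sqrt{\Lambda_0[\![\rho F^2]\!]}$.*

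*(d) $\sum_{k<K}\|\rho_{k+1}-M\rho_k\|_1\le12\Lambda$.*

*Proof.* (a) Since $|X_{k+1}|\le|MX_k|$,

$$\langle\rho_{k+1},\mathrm{Var}(X_k)\rangle\le\langle\rho_k,|X_k|^2\rangle-\langle\rho_{k+1},|X_{k+1}|^2\rangle .$$

Summing over $k$ proves the first bound. The second follows from (4).

(b) For $s,t\ge0$ we have $(\sqrt s-\sqrt t)^2\le s\log(s/t)-s+t$, with the usual conventions at zero. Note that $\bar\rho>0$ whenever $w(x,y)\rho>0$. Using $\rho_k=M\rho_{k+1}$, we get

$$\sum_{x,y}w(x,y)(\sqrt\rho-\sqrt{\bar\rho})^2\le\langle\rho_{k+1},\log\rho_{k+1}\rangle-\langle\rho_k,\log\rho_k\rangle .$$

The right side telescopes. Its final term is $-\log m(x_0)$, and Jensen's inequality gives $\langle\rho_0,\log\rho_0\rangle\ge-\log\mathrm{vol}$. This proves the first bound.

For the second, apply (4) to $\sqrt{\rho_{k+1}}$ at the node $y$. The variance there is at most the mean square deviation from the constant $\sqrt{\rho_k(y)}$, so the first bound applies.

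(c) Use $|\rho-\bar\rho|\le(\sqrt\rho-\sqrt{\bar\rho})^2+2\sqrt\rho\,|\sqrt\rho-\sqrt{\bar\rho}|$, then Cauchy–Schwarz and (b).

(d) The sum equals $\sum_{j<K}\|(I-M^2)M^j\rho_K\|_1$. The matrix $M^2$ comes from the conductance $m(x)M^2(x,y)$, which has the same $m$. Its eigenvalues are nonnegative. Apply the first bound of Corollary C.1 to $M^2$, with $\alpha=1/2$, zero source and identity updates. The initial states $\rho_K$ and $M\rho_K$ cover the even and the odd $j$, and each contributes at most $6\Lambda$. ∎

The next estimate expresses the cancellation between the two orientations of an edge.

**Proposition C.3.** $[\![\,|\rho\delta+\rho^*\delta^*|\,]\!]\le153\,\alpha^{-1/2}\Lambda^{3/2}$.

*Proof.* **Lifting.** Take $\kappa:=\sqrt\Lambda$ in Appendix B.3. The right side of (6) is nondecreasing in $|z-z'|$. Hence

$$\Psi_k(t\sigma(z)):=t\sigma(\Phi_k(z))\qquad(t\ge0)$$

is well defined and 1-Lipschitz. Extend it to $\mathcal K$ by Kirszbraun's theorem. The functions

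$$W_k:=\rho_k\,\sigma(X_k),\qquad U_k:=\rho_{k+1}\,\sigma(MX_k),\qquad g_k:=U_k-MW_k$$

satisfy (3), and $\|W_0\|_1=1$.

**The source.** Put $\tau:=\sigma(X_k(y))-\sigma(MX_k(x))$. Expanding $MW_k$ gives

$$g_k(x)=(\rho_{k+1}-M\rho_k)(x)\,\sigma(MX_k(x))-\rho\sum_yM(x,y)\tau-\sum_yM(x,y)(\bar\rho-\rho)\tau .$$

We bound the contributions of the three terms to $[\![\,|g|\,]\!]$.

- The first is at most $12\Lambda$, by Lemma C.2(d).
- Since $\sum_yM(x,y)\delta=0$, the linear part of $\tau$ in (7) averages to zero. So the second is at most $\kappa^2[\![\rho|\delta|^2]\!]\le\Lambda$.
- Since $|\tau|\le\min\{2,\kappa|\delta|\}$, Lemma C.2(c) bounds the third by $2\Lambda_0+2\kappa\sqrt{\Lambda_0}\le4\Lambda$.

Thus $B\le18\Lambda$ in Corollary C.1, and

$$[\![\,|S|\,]\!]\le144\,\alpha^{-1/2}\Lambda^2.\tag{10}$$

**Returning to the features.** We have $-S_k(x,y)=W_k(y)-U_k(x)+W_k(x)-U_k(y)$. Apply $T_z$ with $z=X_k(x)$. Since $\eta$ is odd,

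$$-T_zS=(\bar\rho-\rho)\,\eta(\nabla X)+\rho\big(\eta(\nabla X)-\eta(\nabla X-\delta)\big)+\rho^*\eta(\delta^*).$$

By (8) and $\|T_z\|\le1/\kappa$,

$$|\rho\delta+\rho^*\delta^*|\le\frac{|S|}\kappa+|\bar\rho-\rho|\min\{|\nabla X|,\kappa^{-1}\}+2\kappa\rho|\delta|\big(|\nabla X|+|\delta|\big)+2\kappa\rho^*|\delta^*|^2 .$$

Now apply $[\![\,\cdot\,]\!]$. By (10), the first term gives at most $144\alpha^{-1/2}\Lambda^{3/2}$. By Lemma C.2(a) and (c), the second gives at most $\Lambda_0/\kappa+2\sqrt{\Lambda_0/\alpha}\le3\sqrt{\Lambda/\alpha}$. By Lemma C.2(a) and Cauchy–Schwarz, the last two give at most $2\kappa(\alpha^{-1/2}+2)\le6\sqrt{\Lambda/\alpha}$. ∎

### C.3 Proof of Theorems 2.3 and 2.4

**Normalization.** We may assume $r,\ell_k,\varepsilon>0$. Let $c_0$ be the center of the input ball. Put $c_{k+1}:=\Phi_k(c_k)$ and $r_k:=r\prod_{j<k}\ell_j$. Replace $X_k$ and $X_k'$ by $(X_k-c_k)/r_k$ and $(X'_k-c_k)/r_k$. They satisfy (1) with the updates

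$$z\mapsto\big(\Phi_k(c_k+r_kz)-c_{k+1}\big)/r_{k+1},$$

which are 1-Lipschitz and fix the origin. Embed all feature spaces in one $\mathbb R^l$, and precompose the updates with orthogonal projections. We are now in the setting of Appendix C.2. Since $|X_K-X_K'|\le2$, we may assume $\varepsilon\le1$.

**Linearization.** Put $w_t:=(1-t)w+tw'$ for $t\in[0,1]$. Each $w_t$ is $\alpha$-lazy. Its volume is affine in $t$ and its smallest positive value is concave in $t$, so $N(w_t)\le N$. Also $w'-w=2\varepsilon\,a\,w_t$ for a symmetric function $a=a_t$ with $|a|\le1$.

The features computed from $w_t$ are Lipschitz functions of $t$. So all of them are differentiable at almost every $t$. Fix such a $t$, drop it from the notation, and put $Y_k:=(2\varepsilon)^{-1}\partial_tX_k$. Difference quotients in (1) give, at every node,

$$Y_0=0,\qquad|Y_{k+1}|\le|MY_k+\dot MX_k|,\tag{11}$$

where

$$\dot MF(x):=\sum_yM(x,y)\,a(x,y)\big(F(y)-MF(x)\big).\tag{12}$$

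After integration in $t$, a uniform bound $|Y_K|\le R$ yields $|X_K-X_K'|\le2\varepsilon R$.

**An energy inequality.** Let $R:=\max_{k\le K}\max_x|Y_k(x)|$, and assume $R>0$. Decreasing $K$ only decreases $\Lambda$, so we may assume $R=|Y_K(x_0)|$. Use the weights $\rho_k$ attached to $(K,x_0)$, and put

$$\mathcal V:=\sum_{k<K}\langle\rho_{k+1},\mathrm{Var}(Y_k)\rangle .$$

Squaring (11) gives

$$|Y_{k+1}|^2\le M|Y_k|^2-\mathrm{Var}(Y_k)+2\,MY_k\cdot\dot MX_k+|\dot MX_k|^2.$$

Pair this with $\rho_{k+1}$ and sum over $k$. Since $|\dot MX_k|^2\le\mathrm{Var}(X_k)$, Lemma C.2(a) gives

$$R^2+\mathcal V\le1+2[\![\,a\rho\,MY_k(x)\cdot\delta\,]\!].\tag{13}$$

Write $MY_k(x)=\bar Y+\zeta$, where

$$\bar Y:=\tfrac12\big(Y_k(x)+Y_k(y)\big),\qquad\zeta:=\big(MY_k(x)-Y_k(y)\big)+\tfrac12\big(Y_k(y)-Y_k(x)\big).$$

By (4) and the triangle inequality,

$$[\![\rho|\zeta|^2]\!]^{1/2}\le\tfrac32\sqrt{\mathcal V/\alpha}.\tag{14}$$

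**General perturbations.** Both $a$ and $\bar Y$ are symmetric in $x,y$. Hence

$$2[\![\,a\,\bar Y\cdot\rho\delta\,]\!]=[\![\,a\,\bar Y\cdot(\rho\delta+\rho^*\delta^*)]\!]\le R\,\mathcal F,\qquad\mathcal F:=[\![\,|\rho\delta+\rho^*\delta^*|\,]\!].$$

By (14) and Lemma C.2(a), the part of (13) containing $\zeta$ is at most $3\sqrt{\mathcal V/\alpha}\le\mathcal V+9/(4\alpha)$. So $R^2\le R\mathcal F+4/\alpha$. Proposition C.3 now gives

$$R\le\mathcal F+2\alpha^{-1/2}\le155\,\alpha^{-1/2}\Lambda^{3/2}.\tag{15}$$

**Removing the depth.** Let $K_0:=\lceil N^3\rceil$. For $K\le K_0$ we have $\Lambda\le C\log N$, and (15) is the required bound.

For larger depths, (5) gives $\mathcal E(X_{k+1})\le\mathcal E(MX_k)\le(1-N^{-2})^2\mathcal E(X_k)$. Also $\mathcal E(X_0)\le2\,\mathrm{vol}$. So on every edge,

$$|X_k(y)-X_k(x)|\le\sqrt{2N}\,e^{-k/N^2}.$$

The same bound holds for $|\dot MX_k|\le\sqrt{\mathrm{Var}(X_k)}$. By (11), for $K>K_0$,

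$$\max_x|Y_K(x)|\le\max_x|Y_{K_0}(x)|+\sum_{k\ge K_0}\sqrt{2N}\,e^{-k/N^2}.$$

The last sum is at most $2\sqrt2\,N^{5/2}e^{-N}\le3$. This proves Theorem 2.3.

**Fixed degrees.** If $m'=m$, then $\Lambda_0$ is constant along the path, and $\sum_yw(x,y)a(x,y)=0$ for each $x$. We may therefore replace $\delta$ by $\nabla X$ in (13). Since $\nabla X$ is antisymmetric, the part containing $\bar Y$ is at most

$$R\,[\![\,|\rho-\rho^*|\,|\nabla X|\,]\!]\le2R\,[\![(\sqrt\rho-\sqrt{\rho^*})^2]\!]^{1/2}[\![\rho|\nabla X|^2]\!]^{1/2}\le2R\sqrt{\Lambda_0}/\alpha .$$

The part containing $\zeta$ is at most $3\sqrt{\mathcal V}/\alpha\le\mathcal V+9/(4\alpha^2)$. Thus $R^2\le2R\sqrt{\Lambda_0}/\alpha+4/\alpha^2$, and $R\le2(1+\sqrt{\Lambda_0})/\alpha$. This proves Theorem 2.4. ∎

### C.4 Proof of Corollary 2.6

Let $\beta:=C\sqrt{1+\Delta}\,(\log N)^{3/2}\varepsilon$ be the bound of Theorem 2.3. At each node, $1\le m,m'\le1+\Delta$ and $|\log m-\log m'|\le\varepsilon$.

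(a) Put $F:=X_{k_1}/m$ and $F':=X'_{k_1}/m'$. Then $|F|,|F'|\le1$ and $|F-F'|\le\beta+\varepsilon$. The symmetry of $w$ gives $Z=m\,M^{k_2}F$. Theorem 2.3 with identity updates gives

$$|M^{k_2}F-(M')^{k_2}F'|\le\beta+\max_x|F(x)-F'(x)|\le2\beta+\varepsilon .$$

Since $|m-m'|\le(1+\Delta)\varepsilon$, we get $|Z-Z'|\le2(1+\Delta)(\beta+\varepsilon)$. So every edge height changes by at most $s:=4(1+\Delta)(\beta+\varepsilon)$.

The last step is the usual stability of persistence [6]. The number of entries of $\varphi_{H_0}$ that are at most $t$ is the size of a spanning forest of the edge set $\{h_E\le t\}$. For $\varphi_{H_1}$ it is the dimension of the cycle space of that set. Both numbers are monotone under inclusion. We have $\{h_E\le t\}\subseteq\{h_E'\le t+s\}$, and the same with the graphs exchanged. Hence corresponding sorted entries differ by at most $s$.

(b) ReLU is positively homogeneous. So $\hat X_k/\sqrt m$ satisfies (1), with the 1-Lipschitz updates $z\mapsto\mathrm{ReLU}(z\Theta_k)$. The inputs $X_0/\sqrt m$ and $X_0/\sqrt{m'}$ differ by at most $\varepsilon/2$. On a fixed graph, (1) does not increase the largest difference between two inputs. Therefore the normalized outputs differ by at most $\beta+\varepsilon/2$, and both have norm at most 1. Multiplying back gives $|\hat X_K-\hat X_K'|\le\sqrt{1+\Delta}\,(\beta+\varepsilon)$. ∎

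### C.5 Proof of Proposition 3.1

We use the conductances $w(1+sa)$, with $a$ symmetric and $|a|\le1$. These are $(s+O(s^2))$-perturbations of $w$. It therefore suffices to bound from below the right derivative $Y_K$ of $X_K$ at $s=0$. The derivative of $M$ is the operator (12).

**(a) The tree.** Let the tree have depth $K$. Put $a=1$ on edges to left children and $a=-1$ on edges to right children. On loops, either put $a=0$, or choose $a(x,x)$ so that $\sum_yw(x,y)a(x,y)=0$. Both choices have $|a|\le1$.

Define $b$ and $d$ to be zero at the root. For the left and right children $x_+,x_-$ of $x$, set

$$d(x_\pm):=d(x)/2\pm1,\qquad b(x_\pm):=b(x)+d(x_\pm).$$

Then $|d|\le2$, and $Mb=b$ away from the leaves. At the root, $\dot Mb=2/3$. At any other internal node $x$, with parent $p$,

$$\dot Mb(x)=\tfrac14\big(2-a(x,p)\,d(x)\big).$$

This averages to $1/4$ over a pair of siblings.

Run the walk $\xi_0,\dots,\xi_K$ from the root. It meets no leaf before time $K$, and siblings are equally likely at each time. Put

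$$\Sigma:=\sum_{k<K}\Big(a(\xi_k,\xi_{k+1})-\sum_yM(\xi_k,y)a(\xi_k,y)\Big).$$

Differentiating path probabilities gives $Y_K(\mathrm{root})=\mathbb E[\Sigma\,X_0(\xi_K)]$.

Both $\Sigma$ and $b(\xi_K)$ are sums of martingale differences. Hence $\mathbb E\Sigma^2\le K$ and

$$\mathbb E[\Sigma\,b(\xi_K)]=\sum_{k<K}\mathbb E\,\dot Mb(\xi_k)\ge K/4 .$$

Azuma's inequality gives $\mathbb P(|b(\xi_K)|>t)\le2e^{-t^2/(8K)}$, so $\mathbb E\,b(\xi_K)^4\le CK^2$.

Let $X_0$ be $b/(u\sqrt K)$ clipped to $[-1,1]$, where $u$ is a large absolute constant. Then $|b-u\sqrt KX_0|\le b^2/(u\sqrt K)$. By Cauchy–Schwarz,

$$u\sqrt K\,Y_K(\mathrm{root})\ge K/4-CK/u\ge K/8.$$

Since $n=2^{K+1}-1$, part (a) follows.

**The cycle.** For (b) and (c), let $V=\mathbb Z/n\mathbb Z$. Put $a(x,x+1):=(-1)^x$, with $a=0$ on loops. This perturbation preserves $m$. Set

$$\theta:=2\pi/n,\qquad F(x):=\cos(\theta x+\theta/4),\qquad F^-(x):=(-1)^x\sin(\theta x+\theta/4).$$

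The $n$ values of $F$ are distinct. With $\alpha=1/(1+\Delta)$, direct computation gives

$$MF=\lambda F,\qquad MF^-=-\mu F^-,\qquad\dot MF=-(1-\alpha)\sin\theta\;F^-,$$

where $\lambda:=(1-\alpha)\cos\theta+\alpha$ and $\mu:=(1-\alpha)\cos\theta-\alpha$. Put $K:=n^2$ and $q:=1-n^{-2}$. Let $P_k$ be the set of the $n$ values of $\lambda(q\lambda)^kF$.

**(b) Small self-weight.** Take $\Delta=n^2$ and $X_0=F$. For $z$ near a point $p\in P_k$, define

$$\Phi_k(z):=qp-(z-p).$$

Since $q<1$, this map is 1-Lipschitz on a union of sufficiently small neighborhoods. Extend it to $\mathbb R$ by McShane's theorem. Then $X_k=(q\lambda)^kF$ and $Y_{k+1}=-MY_k-\dot MX_k$. Solving the recursion gives

$$Y_K=(1-\alpha)\sin\theta\,\Big(\sum_{k<K}\mu^{K-1-k}(q\lambda)^k\Big)F^- .$$

Both $\mu$ and $q\lambda$ are at least $1-C/n^2$, so the sum is at least $cn^2$. Thus $\max|Y_K|\ge cn=c\sqrt\Delta$.

**(c) The $\ell_1$ norm.** Take $\Delta=2$ and $X_0=(F,0)$. For $z=(z_1,z_2)$ near $(p,0)$ with $p\in P_k$, define

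$$\Phi_k(z):=\big(qp,\;|z_1-p|+|z_2|\big).$$

This map is 1-Lipschitz in $\ell_1$ on a union of sufficiently small neighborhoods. The map $z\mapsto(z_1+z_2,z_1-z_2)$ is an isometry from the $\ell_1$ plane onto the $\ell_\infty$ plane. Applying McShane's theorem in each of those coordinates extends $\Phi_k$ to $\mathbb R^2$.

Now $X_k=((q\lambda)^kF,0)$ and $Y_k=(0,y_k)$, where $y_0=0$ and

$$y_{k+1}=My_k+\tfrac23\sin\theta\,(q\lambda)^k|F^-| .$$

The matrix $M$ preserves the average over nodes. The average of $|F^-|$ is at least that of $|F^-|^2$, which is $1/2$. So the average of $y_K$ is at least $\frac13\sin\theta\sum_{k<K}(q\lambda)^k\ge cn$. ∎
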